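\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ve}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\fe}{\mathfrak e}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1.}\ }

\title{\Large\bf Universality of Equilibrium Dynamics\\ in a Stochastic Model of Debt Management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

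\begin{abstract}
In the debt management game of Bressan, Marigonda, Nguyen and Palladino the state is a scalar diffusion and none of the data depend on time. We show that its time-dependent equilibria are nevertheless universal. Given a dissipative scalar equation $\dot y=f(y)+K*y$ with exponentially fading memory, we construct a game whose entire set of equilibria corresponds to the bounded solutions of an arbitrarily small perturbation of this equation. As a consequence, every bi-Lipschitz $C^1$ diffeomorphism of $\R^d$, in any dimension, governs the timing of austerity in a game with a unique stationary equilibrium. This holds for the orbits in a given ball, after an arbitrarily small Lipschitz perturbation. We also construct a game with a unique stationary equilibrium in which, for Baire generic terminal data, the finite horizon equilibria have no limit. Our games have zero mean growth, small volatility, short maturity, a salvage rate close to one, and a specially designed convex cost.
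\end{abstract}

\section{Introduction}

We study the game between a borrower and risk-neutral lenders introduced by Bressan, Marigonda, Nguyen and Palladino \cite{BMNP}, following Nu\~no and Thomas \cite{NT}. The borrower has a random income and spends a fraction $u$ of it on the debt, at a cost $L(u)$. He goes bankrupt when the debt-to-income ratio $x$ reaches a threshold $x^*$. The price $p$ of his bonds anticipates his future behavior, and in turn affects the growth of the debt.

In \cite{BMNP} a stationary equilibrium is found as a steady state of a parabolic system. The argument, which comes from \cite{A}, first produces solutions of period $T$ and then lets $T\to0$. That system is more than a device. With time reversed, it describes the equilibria whose strategies depend on the date, and its Cauchy problem is backward induction from a finite horizon. Two questions arise. What can these time-dependent equilibria look like? And is a stationary equilibrium, at least when unique, the limit of finite horizon ones?

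Since the state is one-dimensional and each equation satisfies a maximum principle, one might expect simple answers. We prove the following.
\begin{itemize}
\item The dynamics of any dissipative equation $\dot y=f(y)+K*y$ with exponentially fading memory is, up to a small Lipschitz perturbation, the dynamics of \emph{all} equilibria of some game. The variable $y$ measures the repayment rate at one level of the debt (Theorem~\ref{t1}).
\item Any bi-Lipschitz $C^1$ diffeomorphism of $\R^d$, restricted to a ball and up to a small Lipschitz perturbation, is the exact law of motion of the dates at which austerity begins and ends, along a family of equilibria of a game with a unique stationary equilibrium (Theorem~\ref{t2}). In particular, every compact hyperbolic set of such a map occurs, up to topological conjugacy.
\item There is a game with a unique stationary equilibrium in which backward induction fails to converge for all terminal data outside a meager set (Theorem~\ref{t3}).
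\end{itemize}
Nothing is added to the model of \cite{BMNP}. Apart from a few constants, the only freedom is the choice of $L$, a convex function of one variable.

The mechanism is as follows. The borrower's effort is a function of the marginal cost of funds $\phi=V_x/p$, where $V$ is his value function. We arrange that $\phi$ has an interior maximum. If $L$ is nearly affine on a suitable range, a tiny change of this maximum switches on a sizable effort in a thin band of debt levels. Expected effort changes bond prices at earlier dates, and hence earlier values of $\phi$. The kernel of this feedback loop measures the asymmetry of the drift around the maximum. It turns out that, by shaping $L$, one can approximate every kernel.

Section~2 describes the model and states the theorems. Section~3 collects linear estimates. The feedback kernel is designed in Section~4, and the game is reduced to a scalar equation in Section~5. Sections~6 and~7 treat diffeomorphisms and the finite horizon limit.

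Variants of the model are analyzed in \cite{BJ,BN,CGN,MN}, for stationary equilibria. In economics, the finite horizon limit is a common way of selecting an equilibrium with long-term debt \cite{HM}; see \cite{CE} for convergence difficulties and \cite{AA} for multiplicity. Cycles and chaos were found in a discrete time credit model in \cite{GMMW}, and oscillations in mean field games in \cite{Ci}. The closest predecessors of Theorem~\ref{t2} are the results of Boldrin and Montrucchio \cite{BM} and Dana and Montrucchio \cite{DM}. There the state has the dimension of the prescribed map, and the payoff is a free function of several variables. Prescribed dynamics have been realized in parabolic equations in \cite{FP,P,V}, in learning dynamics in \cite{AFP}, and in a mean field response map without a consistency condition in \cite{SDJ}. The use of ridge functions in Section~6 is familiar from this literature, and the idea of computing with switching times comes from Maass \cite{Ma}. Section~7 follows the classical combination of linear instability with backward uniqueness; see \cite{He}.

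\section{A model with time-dependent strategies}

As in \cite{BMNP}, the debt-to-income ratio evolves in calendar time $s$ according to
\[
dx=\Big[\Big(\frac{\lambda+r}{p}-\lambda+\sigma^2-\mu\Big)x-\frac up\Big]ds-\sigma x\,dW .
\]
Here $r$ is the discount rate, $\lambda$ the rate at which the principal is repaid, and $\mu,\sigma$ the growth rate and volatility of income. The process stops at $x=0$, where the debt is extinguished, or at $x=x^*$. Calling $T_b\le\infty$ the time when it reaches $x^*$, the borrower's cost and the bond price are
\[
\mathbb E\Big[\int_0^{T_b}e^{-rs}L(u)\,ds+e^{-rT_b}B\Big],\qquad p=1-(1-\theta)\,\mathbb E\big[e^{-(r+\lambda)T_b}\big].
\]
We keep the assumption of \cite{BMNP}:

\medskip\noindent{\bf (A)} {\it $L\in C^2([0,1[)$, $L(0)=0$, $L'>0$, $L''>0$, and $L(1-)=+\infty$.}\medskip

We take $\mu=0$, choose the unit of time so that $r=1$, and write $\sigma^2=2h^2$. A \emph{game} is a choice of $L$ satisfying (A), of $h,\lambda,x^*,B>0$, and of $\theta\in\,]0,1[$. Set
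\[
L^*(\phi)=\max_{0\le u<1}\{u\phi-L(u)\},\qquad U=(L^*)',\qquad A(p)=\frac{1+\lambda}{p}-\lambda+2h^2,
\]
and $H(x,\xi,p)=A(p)x\xi-L^*(\xi/p)$. We shall define $L$ through $U$. Suppose that $U=0$ on $]-\infty,c_0]$ with $c_0>0$, that $U$ is $C^1$ with positive derivative on $[c_0,\infty[$, and that $U\to1$ with $\int^\infty(1-U)=\infty$. Then $L'=U^{-1}$ defines a cost satisfying (A).

In reversed time $t=-s$, the value function and the price solve
\begin{equation}\label{sys}
\begin{cases}
V_t=-V+H(x,V_x,p)+h^2x^2V_{xx},\\
p_t=(1+\lambda)(1-p)+H_\xi(x,V_x,p)\,p_x+h^2x^2p_{xx},
\end{cases}
\end{equation}
\begin{equation}\label{bc}
V(t,0)=0,\qquad p(t,0)=1,\qquad V(t,x^*)=B,\qquad p(t,x^*)=\theta .
\end{equation}
This is the parabolic system in \cite[Section 3]{BMNP}. The repayment rate is $u=U(\phi)$, where $\phi=V_x/p$.

\begin{definition}
An \emph{equilibrium} is a continuous map $X=(V,p):\R\times[0,x^*]\to[0,B]\times[\theta,1]$ which satisfies \eqref{bc} and solves \eqref{sys} classically for $0<x<x^*$. It is \emph{stationary} if it does not depend on $t$.
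\end{definition}

By It\^o's formula and the usual verification argument, $u$ is then optimal given $p$, and $p$ is the fair price given $u$.

For a function $y$ of time we write $y_t(s)=y(t+s)$, $s\le0$, and
\[
(K*y)(t)=\int_0^\infty K(s)y(t-s)\,ds,\qquad \|y\|_\gamma=\sup_{s\le0}e^{\gamma s}|y(s)| .
\]
A functional $\cE$ on bounded continuous histories is \emph{$(\gamma,\eta)$-small} if
\[
|\cE(y)|\le\eta,\qquad |\cE(y)-\cE(\tilde y)|\le\eta\,\|y-\tilde y\|_\gamma .
\]
If these bounds hold for $|y|,|\tilde y|\le R$, we extend $\cE$ by truncating its argument. If $\eta\le1/2$, by the contraction principle the relation $\tilde y(t)=y(t)-\cE(y_t)$ has an inverse $y(t)=\tilde y(t)+\cE'(\tilde y_t)$, where $\cE'$ is $(\gamma,2\eta)$-small.

\begin{theorem}\label{t1}
Let $\gamma,\eta>0$. Let $\int_0^\infty e^{\gamma t}|K|\,dt<\infty$, and let $f\in C^\infty(\R)$ satisfy $\limsup_{|y|\to\infty}f(y)/y<-\|K\|_{L^1}$. Then there exist a game, a $(\gamma,\eta)$-small functional $\cE$, and a bijection between the equilibria of the game and the bounded solutions $y:\R\to\R$ of
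\begin{equation}\label{ide}
\dot y(t)=f(y(t))+(K*y)(t)+\cE(y_t).
\end{equation}
Translating $y$ by $\tau$ corresponds to translating the equilibrium by $4\gamma\tau$. Moreover, there are a debt level $\bar x$ and a continuous increasing function $\Upsilon$ such that $|y(t)-\Upsilon(u(4\gamma t,\bar x))|\le\eta$ for every equilibrium and every $t$.
\end{theorem}

\begin{theorem}\label{t2}
Let $F$ be a $C^1$ diffeomorphism of $\R^d$ with $DF$ and $D(F^{-1})$ bounded. Let $Q\subset\R^d$ be a closed ball and $\eta>0$. Then there exist a game with exactly one stationary equilibrium, a homeomorphism $\widetilde F$ of $\R^d$ with
\[
\sup|\widetilde F-F|\le\eta,\qquad \mathrm{Lip}(\widetilde F-F)\le\eta,
\]
an even integer $N>d$, and constants $\bar x$, $u^-<u^+$, $\varsigma>0$, $\ell_1,\dots,\ell_d$ with the following property. To every orbit $(a_k)_{k\in\Z}\subset Q$ of $\widetilde F$ there correspond an equilibrium and increasing dates $(t_n)_{n\in\Z}$ such that:
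\begin{itemize}
\item[(i)] for $t\in[t_n+\eta\varsigma,\,t_{n+1}-\eta\varsigma]$ one has $u(t,\bar x)\ge u^+$ if $n$ is even, and $u(t,\bar x)\le u^-$ if $n$ is odd;
\item[(ii)] $t_{kN+i}-t_{kN}=\ell_i+\varsigma\,a_{k,i}$ for all $k\in\Z$ and $1\le i\le d$;
\item[(iii)] two orbits yield the same equilibrium up to a time translation if and only if they differ by a shift of $k$. Periodic orbits yield periodic equilibria.
\end{itemize}
\end{theorem}

\begin{remark}
Let $\Lambda$ be a compact hyperbolic set of $F$ in the interior of $Q$. For $\eta$ small, the equation $\xi(F(a))=\widetilde F(a+\xi(a))-F(a)$ has a small solution $\xi\in C(\Lambda;\R^d)$. This is the usual contraction argument for structural stability, which needs only the Lipschitz size of $\widetilde F-F$. By expansiveness, $\mathrm{id}+\xi$ is injective. Thus $F|_\Lambda$ is realized up to topological conjugacy.
\end{remark}

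Next, let $\cD$ be the set of continuous maps $(V,p):[0,x^*]\to[0,B]\times[\theta,1]$ which satisfy \eqref{bc} and have $p$ nonincreasing. It is complete for the uniform distance. If $X$ solves \eqref{sys}--\eqref{bc} for $t>0$ and $X(0)\in\cD$, then $X(T)$ is the equilibrium at date zero of the game with horizon $T$ and terminal data $X(0)$.

\begin{theorem}\label{t3}
There exist a game with exactly one stationary equilibrium $X^s$, a number $\varrho>0$, and a residual subset of $\cD$, such that every solution with $X(0)$ in this subset satisfies
\[
\limsup_{T\to\infty}\|X(T)-X^s\|_{C^0}\ge\varrho .
\]
In particular, $X(T)$ has no limit as $T\to\infty$.
\end{theorem}

\section{Linear estimates}

From now on $h\le1/2$, $x_1=1/4<x^*\le1$, $\alpha=1/10$, and $z=h^{-1}\ln(x/x_1)$. A measurable drift $b(t,x)$ is \emph{admissible} if $-2\le b\le3x$. We write
\[
\cP_b=\partial_t-h^2x^2\partial_x^2-b\,\partial_x .
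\]
We use the maximum principle and the local $W^{2,1}_q$ estimates for strong solutions \cite{Li}. Fix compact intervals $I\Subset I'\Subset\,]0,x^*[$ around $x_1$.

\begin{lemma}\label{lin}
Let $b$ be admissible, $\rho\ge3/4$, $\beta>0$ and $\beta^2+3\beta\le\rho/2$. In each of the following cases the problem
\[
\cP_bw+\rho w=s\quad(t\le0),\qquad w(t,0)=w(t,x^*)=0,
\]
has a unique bounded solution. The constants do not depend on $b$ or $\rho$.
\begin{itemize}
\item[(i)] If $|s|\le x^\beta$, then $|w|\le Cx^\beta$ and $|w_x|\le Cx^{\beta-2}$. Moreover, $w_x$ is bounded in the parabolic H\"older class $C^{1/2}$ for $x$ in compact subsets of $]0,x^*]$.
\item[(ii)] The same holds if $s$ is supported in $I'$ and $\|s(t)\|_{L^4}\le1$.
\item[(iii)] If each $s(t)$ is a measure on $I$ of total variation at most $1$, then $x^{-\beta}|w|$, $\|w_x(t)\|_{L^4(I')}$, and $x^{2-\beta}|w_x|$ outside $I'$, are all bounded by $C\rho^{-1/8}$.
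\end{itemize}
If $b_k\to b$ a.e.\ and $s_k\to s$ as distributions, with the above bounds, then $w_k\to w$ locally uniformly. In cases (i) and (ii) the $x$-derivatives also converge, and weak$^*$ convergence of $b_k$ suffices.
\end{lemma}

\begin{proof}
\step1 We have $\cP_bx^\beta\ge-(\beta^2+3\beta)x^\beta$. Comparison on $[t_0,0]\times[0,x^*]$, with $t_0\to-\infty$, gives uniqueness and, in case (i), $|w|\le2x^\beta/\rho$. Existence follows by exhausting the domain. Near $(t_0,x_0)$, the substitution $t=t_0+x_0^2t'$, $x=x_0+x_0^2x'$ yields a uniformly parabolic equation with bounded drift and with source $x_0^2(s-\rho w)$. The $W^{2,1}_q$ estimates complete the proof of (i).

\step2 Let $w_0$ solve $(\partial_t-\partial_z^2+\rho)w_0=s$ on the whole $z$-line. In case (ii), the heat kernel bounds show that $w_0$ and $\partial_zw_0$ are bounded in $C^{1/2}$. If $\chi$ is a cutoff equal to $1$ on $I'$, then $w-\chi w_0$ has a source of type (i). In case (iii), $w_0$ is H\"older continuous and
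\[
\|w_0(t)\|_{L^\infty}+\|\partial_zw_0(t)\|_{L^4}\le C\int_0^\infty(\tau^{-1/2}+\tau^{-7/8})e^{-\rho\tau}d\tau\le C\rho^{-1/8}.
\]
With $\chi=1$ on $I$ and supported in $I'$, the function $w-\chi w_0$ has a source of type (ii). The last statement follows from compactness and uniqueness.
\end{proof}

We shall take $\beta=\alpha$ when $\rho=1$, and $\beta\le8$ when $\rho=1+\lambda$, with $\lambda\ge200$. Multiplication by $e^{t/4}$ replaces $\rho$ with $\rho-1/4$. Hence the estimates also hold with the weight $e^{t/4}$. We abbreviate $\|\cdot\|_*=\|\cdot\|_{1/4}$.

\section{A reference problem with prescribed response}

\subsection{Construction of the reference problem.}

We first construct a function $U_0$ and a steady solution $V_0$ of the first equation in \eqref{sys}, with $p\equiv1$. Write $\phi_0=V_0'$, $u_0=U_0(\phi_0)$, $b_0=(1+2h^2)x-u_0$, and
\[
\cA=h^2x^2\partial_x^2+b_0\partial_x=\partial_z^2+\hat b\,\partial_z,\qquad \hat b=\frac{1+h^2-u_0/x}{h}.
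\]
The derivative of the equation for $V_0$ is
\begin{equation}\label{phi0}
\cA\phi_0+2h^2x\phi_0'+2h^2\phi_0=0 .
\end{equation}
We put $\phi_0=e^{-2h^2\psi(z)}$ and solve
\begin{equation}\label{ric}
\psi''=1-(\hat b+2h)\psi'+2h^2(\psi')^2,\qquad\psi(0)=\psi'(0)=0 .
\end{equation}
Let $E:\R\to\R$ be smooth and bounded, with $E'>0$ and $E(0)=0$. For $|z|\le1/h$ we prescribe
\begin{equation}\label{u0}
u_0=(1+h^2)\,x_1\big(1-h^2E(\psi)\big).
\end{equation}
For $z<-1/h$ we continue $u_0$ as a smooth function of $x$, with $u_0'>0$, $u_0\ge\frac52x$, and $u_0=c\sqrt x$ near $x=0$. This is possible for small $h$, because $u_0/x$ is close to $e>5/2$ at $z=-1/h$, and $\psi'<0$ there by what follows.

Indeed, $\psi''=1$ wherever $\psi'=0$, so $\psi'$ has the sign of $z$. For small $h$ we have $\frac12\le(\hat b+2h)/z\le2$ when $1\le|z|\le1/h$, and $\hat b+2h\le-1/h$ when $z\le-1/h$. Comparison in \eqref{ric} gives $|\psi'|\le3$, and also $|\psi'|\ge1/(4|z|)$ on $[-1/h,-1]$. We place the threshold $x^*$ at
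\[
z^*=(\ln(1/h))^{2/3}.
\]
For small $h$, this gives $\psi(z^*)\le3z^*<\frac14\ln(1/h)\le\psi(-1/h)$.

As $z\to-\infty$, the quantity $m=\hat b\psi'$ satisfies $-m'=|\hat b|\big(1-(1+o(1))m\big)$. Hence $m\to1$. It follows that $\phi_0$ has a limit $c_0>0$ at $x=0$, and that $\phi_0'/u_0'$ has a positive finite limit there.

Define $U_0$ on $[c_0,1]$ by $U_0(\phi_0(x))=u_0(x)$, for $x\le x_1$. By \eqref{u0} and the bound on $\psi(z^*)$, this identity also holds on $[x_1,x^*]$. Set $U_0=0$ below $c_0$. Continue $U_0$ smoothly above $1$, with bounded positive derivative, so that $U_0\to\frac12$ and $\int^\infty(\frac12-U_0)=\infty$. Finally, let
\[
L_0^*(\phi)=\int_{c_0}^\phi U_0,\qquad V_0(x)=\int_0^x\phi_0,\qquad B=V_0(x^*).
\]
By \eqref{phi0}, the expression $-V_0-L_0^*(\phi_0)+(1+2h^2)x\phi_0+h^2x^2\phi_0'$ is constant. It tends to zero at $x=0$, so $V_0$ is the required solution. The function $\phi_0$ increases up to $x_1$ and then decreases, with $\phi_0(x_1)=1$ and $\phi_0''(x_1)=-2/x_1^2$.

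Let $\psi_0$ solve $\psi_0''+z\psi_0'=1$ with $\psi_0(0)=\psi_0'(0)=0$. It is a smooth function of $z^2$ with positive derivative. By \eqref{u0}, as $h\to0$,
\begin{equation}\label{asym}
\frac{\hat b-z}{h}\ \longrightarrow\ \fe(z):=E(\psi_0(z))-\frac{z^2}{2}
\end{equation}
locally uniformly. Moreover, $|\hat b-z|\le Ch(1+z^2)$ for $|z|\le z^*$.

\subsection{The response to a localized effort.}

Given $g\in L^\infty_{loc}$ with $\|g\|_*<\infty$, use Lemma~\ref{lin} to solve
\begin{equation}\label{resp}
\begin{cases}
(\partial_t-\cA+1+\lambda)q=-g(t)\,\delta_0(z),\\
(\partial_t-\cA+1)v=a_*q,\qquad a_*:=\big((1+\lambda)x-u_0\big)\phi_0,
\end{cases}
\end{equation}
with zero boundary values. Define $\cT g=(v_x+q)(0,x_1)$. This will be the change of $\phi$ caused by an extra effort $g$ at $x_1$.

\begin{proposition}\label{ker}
Let $\int_0^\infty e^{t/4}|K|\,dt<\infty$ and $\eta>0$. One can choose $E$, $h$, $\lambda$ and $\kappa_0>0$ so that, for all $g$,
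\[
|\kappa_0\cT g-(K*g)(0)|\le\eta\,\|g\|_* .
\]
\end{proposition}

\begin{proof}
Assume throughout that $\|g\|_*\le1$.

\step1 We first let $\lambda\to\infty$. Let $w^\rho$ solve $(\partial_t-\cA+\rho)w^\rho=g\delta_0$, so that $q=-w^{1+\lambda}$. Let $D^\rho$ be the $z$-derivative, at $t=z=0$, of the odd part of $w^\rho$. The heat potential in the proof of Lemma~\ref{lin} is now even in $z$. Hence $D^\rho$ exists and $|D^\rho|\le C\rho^{-1/8}$.

Put $a=x\phi_0$. By \eqref{phi0}, $\cA a=(x-u_0)\phi_0$, so that $a_*=\lambda a+\cA a$. A direct computation then gives
\[
v=a\,w^{1+\lambda}-x_1w^1+R,\qquad (\partial_t-\cA+1)R=2a_z\,w_z^{1+\lambda}.
\]
At $z=0$ we have $a=x_1$ and $a_z=hx_1$. Therefore
\[
\cT g=\frac{D^{1+\lambda}-D^1}{h}+R_x(0,x_1).
\]
By Lemma~\ref{lin}(iii), followed by (i) and (ii), $|R_x(0,x_1)|\le C\lambda^{-1/8}$. The operator $\cA$ does not depend on $\lambda$. Thus $\cT g\to-D^1/h$, uniformly in $g$.

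\step2 Next, let $h\to0$. The transition density of $\partial_z^2+z\partial_z$ is
\[
P_t(z,z')=\frac{1}{\sqrt{2\pi(e^{2t}-1)}}\exp\Big(-\frac{(z'-ze^t)^2}{2(e^{2t}-1)}\Big).
\]
The function $w_*(t,z)=\int_0^\infty e^{-s}P_s(z,0)g(t-s)\,ds$ is even in $z$, and
\[
e^{t/4}\big(|w_*|+|\partial_zw_*|\big)\le C(1+|z|)e^{-z^2/2}.
\]
Let $\chi$ be an even cutoff, equal to $1$ for $|z|\le z^*-1$ and to $0$ for $|z|\ge z^*$. Write $w^1=\chi w_*+hw_1$. Then $D^1/h=\partial_zw_1(0,0)$, and
\[
(\partial_t-\cA+1)w_1=\frac{\hat b-z}{h}\,\chi\,\partial_zw_*+O\big(e^{-t/4}h^{-1}(z^*)^2e^{-(z^*-1)^2/2}\big).
\]
The error term tends to zero by the choice of $z^*$. By the maximum principle, $e^{t/4}w_1$ is bounded uniformly in $h$.

Consider sequences $h_k\to0$ and $g_k\rightharpoonup g$ weakly$^*$. By \eqref{asym} and interior estimates, a subsequence of the $w_1$ converges locally, with its $z$-derivative, to a solution of
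\begin{equation}\label{w1}
(\partial_t-\partial_z^2-z\partial_z+1)w_1=\fe(z)\,\partial_zw_* .
\end{equation}
There is only one solution with $e^{t/4}w_1$ bounded, as the barrier $e^{-3t/8}(C+z^2)^{1/4}$ shows. In particular it is odd. The same compactness shows that $-\partial_zw_1(0,0)$ is a weak$^*$ continuous linear functional of $g$. It therefore equals $(K_\fe*g)(0)$, for a kernel $K_\fe\in L^1(e^{t/4}dt)$. We conclude that $-D^1/h\to(K_\fe*g)(0)$, uniformly in $g$.

\step3 To compute $K_\fe$, take $g=e^{\omega t}$ with $\omega>0$. Let $\Xi>0$ be the solution of $\Xi''+z\Xi'=(1+\omega)\Xi$ which decays at $+\infty$. Then $w_*=e^{\omega t}\Xi(|z|)/(2|\Xi'(0)|)$. Multiplying \eqref{w1} by $e^{z^2/2}\Xi$ and integrating over $z>0$, we obtain
\[
\int_0^\infty e^{-\omega t}K_\fe\,dt=-\frac12\int_0^\infty\fe(z)\,e^{z^2/2}\,\frac{d}{dz}\,\frac{\Xi(z)^2}{2\Xi(0)|\Xi'(0)|}\,dz .
\]
The last quotient is the Green function of $1+\omega-\partial_z^2-z\partial_z$, relative to the measure $e^{z^2/2}dz$, at the pair $(z,-z)$. It thus equals $\int_0^\infty e^{-(1+\omega)t}P_t(z,-z)e^{-z^2/2}dt$. Hence
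\[
K_\fe=\int_0^\infty\fe(z)\,k_z\,dz,\qquad
k_z(t)=\frac{z\,e^{-z^2/2}}{(e^t-1)\sqrt{2\pi(e^{2t}-1)}}\,\exp\Big(-\frac{z^2}{e^t-1}\Big).
\]
Notice that $\int_0^\infty e^{t/4}k_z\,dt\le C(1+z)e^{-z^2/2}$.

\step4 The kernels $K_{\fe_1}$ with $\fe_1\in C_c^\infty(]0,\infty[)$ are dense in $L^1(e^{t/4}dt)$. Indeed, let $\zeta\in L^\infty$ satisfy $\int\zeta e^{t/4}k_z\,dt=0$ for all $z>0$. After the substitution $s=1/(e^t-1)$, this says that a Laplace transform in the variable $z^2$ vanishes. Hence $\zeta=0$.

Choose $\fe_1$ with $K_{\fe_1}$ close to $K$. Then choose $\kappa_0$ so that $|\fe_1'(z)|<\kappa_0z$ for $z>0$. For large $Z$, the formula
\[
E(\psi_0(z))=\frac{z^2}{2}+\frac{\fe_1(z)}{\kappa_0},\qquad0\le z\le Z,
\]
defines a smooth function with $E'>0$. Extend it to $\R$, keeping $E'>0$ and $|E|\le Z^2$. Then $\kappa_0\fe=\fe_1$ on $[0,Z]$, while $|\fe|\le z^2$ for $z>Z$. Hence $\kappa_0K_\fe$ is close to $K$ when $Z$ is large. It remains to take $h$ small, and then $\lambda$ large.
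\end{proof}

\section{Reduction to a scalar equation}

Let $G$ be smooth, nondecreasing and nonconstant, equal to zero on $]-\infty,-s_0]$ and constant near $+\infty$. Set
\[
\Gamma(s)=\int_{-\infty}^sG,\qquad \cG(y)=\int_\R G(y-\zeta^2)\,d\zeta=\int_0^\infty G(y-\tau)\,\tau^{-1/2}d\tau .
\]
The function $\cG$ is Lipschitz and nondecreasing, and $0\le\cG(y)\le C(1+|y|)^{1/2}$.

\begin{proposition}\label{red}
Let $\int_0^\infty e^{t/4}|K|\,dt<\infty$, $y_0\in\R$ and $\eta>0$. There exist a game, a $(\frac14,\eta)$-small functional $\cE$, and a debt level $\bar x$ with the following property. For a suitable continuous increasing function $\Upsilon$, the formula $y(t)=\Upsilon(u(t,\bar x))$ gives a bijection between the equilibria and the bounded continuous solutions $y:\R\to\R$ of
\begin{equation}\label{volt}
y(t)=y_0+(K*\cG(y))(t)+\cE(y_t).
\end{equation}
\end{proposition}

\subsection{Construction of the game.}

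Moving a constant factor from $G$ to $K$, we assume that $G(+\infty)=\frac12$. Fix a reference problem as in Proposition~\ref{ker}, with an accuracy $\eta'$ to be chosen. Take $I$ so small that $\phi_0''<0$ on $I$.

Let $q_0$ be the bounded solution of $\cA q_0=(1+\lambda)q_0$ with $q_0(0)=0$, $q_0(x^*)=1$. It is positive, and $q_0''>0$ at any critical point. Hence $q_0'>0$. For small $\ve>0$ we set
\[
\theta=1-\kappa\ve,\qquad\kappa=h\kappa_0/q_0'(x_1).
\]
The constants below do not depend on $\ve$, and $o(1)$ refers to $\ve\to0$.

The system \eqref{sys} can be written as
\begin{equation}\label{frozen}
\cP_{b_1}V+V=0,\qquad\cP_{b_2}(1-p)+(1+\lambda)(1-p)=0,
\end{equation}
where $b_1=A(p)x-L^*(\phi)/(p\phi)$ and $b_2=H_\xi$ are admissible. Lemma~\ref{lin} therefore gives
\begin{equation}\label{basic}
|V|\le Cx^\alpha,\quad|V_x|\le Cx^{-2},\quad0\le1-p\le C\ve x^8,\quad|p_x|\le C\ve x^6 .
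\end{equation}
It also gives an existence method. Choose two admissible drifts, solve \eqref{frozen} with the data \eqref{bc}, and recompute the drifts from the solution. This is a weak$^*$ continuous map of a compact convex set into itself, so it has a fixed point.

Using time-independent drifts, we obtain a steady solution $(\overline V,\bar p)$ of the system with $L^*=L_0^*$. Put $\bar\phi=\overline V'/\bar p$. The difference $\overline V-V_0$ solves a linear equation with source $O(\ve x^6)$. Hence $\bar\phi\to\phi_0$ locally uniformly on $]0,x^*]$, and in $C^2(I)$ by the equations.

Moreover, $\bar\phi\le1-\delta_0$ outside $I$, for some $\delta_0>0$. Only a neighborhood of $x=0$ needs an argument. Fix $c_1\in\,]c_0,1[$. For $x_0$ small, the equation shows that $\overline V''>0$ wherever $\overline V'\ge c_1$ and $x\le x_0$. Since $\overline V'(x_0)\to\phi_0(x_0)<c_1$, we get $\overline V'<c_1$ on $]0,x_0]$.

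Let $\bar x\in I$ be the maximum point of $\bar\phi$, and $\bar c=\bar\phi(\bar x)$. \emph{Our game is defined by}
\begin{equation}\label{Udef}
U(\phi)=U_0(\phi)+G\Big(y_0+\frac{\phi-\bar c}{\ve^2}\Big).
\end{equation}
The corresponding $L$ satisfies (A), and $L^*=L_0^*+\ve^2\Gamma$. The argument of $G$ and $\Gamma$ is $\Psi-\Delta$, where
\[
\Psi=y_0+\frac{\phi-\bar\phi}{\ve^2},\qquad\Delta=\frac{\bar c-\bar\phi}{\ve^2}.
\]
On $I$ we have $\Delta\ge c(x-\bar x)^2/\ve^2$. In addition, $\Delta(\bar x+\ve x_1\zeta)\to\zeta^2$ locally uniformly.

We also need an \emph{auxiliary system}, driven by a continuous input $y(t)$ with $|y|\le M$. It is obtained from \eqref{sys}--\eqref{bc} by replacing, for $x\in I$ only, the argument $\Psi-\Delta$ of $G$ and $\Gamma$ with $Y-\Delta$, where
\[
Y(t,x)=y(t)+\big[\Psi(t,x)-\Psi(t,\bar x)\big].
\]
The bracket denotes truncation to $[-1,1]$. On $I$, the terms with $G$ and $\Gamma$ are then supported in the window
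\[
\cW=\{x\in I;\ \Delta(x)\le M+1+s_0\},
\]
whose length is $O(\ve)$. A bounded strong solution exists, for $t\le0$ or for $t\in\R$, and satisfies \eqref{basic}. This follows from the same fixed point argument, with the bounded source $\ve^2\Gamma(Y-\Delta)1_I$ as a third unknown.

\begin{lemma}\label{apriori}
Every equilibrium, and every solution of the auxiliary system, satisfies
\[
|\phi-\bar\phi|\le C\ve^2x^{-2},\qquad\|\Psi(t,\cdot)\|_{C^{1/2}(I)}\le C .
\]
For equilibria, the constant does not depend on $M$.
\end{lemma}

\begin{proof}
Let $v=V-\overline V$, $q=\bar p-p$, and
\begin{equation}\label{norm}
\mathcal N=\sup\big(x^{-\alpha}|v|+x^{2-\alpha}|v_x|+x^{-2-\alpha}|q|\big)<\infty .
\end{equation}
Then $|\phi-\bar\phi|\le C\mathcal Nx^{-2}$. Subtracting the equations, we find an admissible $b$ such that
\[
|\cP_bv+v|\le Cx^{-2}|q|+C\ve^21_I .
\]
Outside $I$, the term $G$ in the control is at most $C|\phi-\bar\phi|$, because $\bar\phi\le1-\delta_0$ there. Hence, for another admissible drift $b'$,
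\[
|\cP_{b'}q+(1+\lambda)q|\le C\ve\mathcal Nx^4+C\ve1_S ,
\]
where $S$ is the part of $I$ on which $G\ne0$. At each time, $S$ has length at most $C\sqrt{\mathcal N+\ve^2}$ for an equilibrium, and at most $C\ve$ for the auxiliary system. Lemma~\ref{lin} yields
\[
\mathcal N\le C\ve\mathcal N+C\ve\sqrt{\mathcal N+\ve^2}+C\ve^2 .
\]
Thus $\mathcal N\le C\ve^2$. The H\"older bound follows from the estimates on $v_x$ and $q_x$ in the same lemma.
\end{proof}

\subsection{Differences of solutions.}

Take two solutions of the auxiliary system on $t\le0$. Put
\[
v=V^1-V^2,\qquad q=p^2-p^1,\qquad Z=Y^1-Y^2,\qquad\delta\phi=\phi^1-\phi^2=a_6v_x+a_7q .
\]
By the mean value theorem,
\begin{equation}\label{diff}
\begin{cases}
\cP_{b_1}v+v=a_1q+\ve^2a_2Z,\\
\cP_{b_2}q+(1+\lambda)q=a_3v_x+a_4q-\ve a_5\Theta Z,
\end{cases}
\end{equation}
with $\Theta=1_I\int_0^1G'(Y^2+\tau Z-\Delta)\,d\tau$ and $a_5=-p^2_x/(\ve p^1)$. The coefficients have the following properties.

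\medskip\noindent{\bf (H)} {\it The drifts are admissible, and $|a_1|\le Cx^{-2}$, $|a_3|\le C\ve x^4$, $|a_4|\le C\ve x^2$. The functions $a_2,\Theta$ are bounded and supported in $\cW$. As $\ve\to0$, one has $b_1,b_2\to b_0$ and $a_1\to a_*$, uniformly for $x$ in compact subsets of $]0,x^*]\setminus\{x_1\}$. Uniformly on $\cW$, one has $a_5\to\kappa q_0'(x_1)$ and $a_6,a_7\to1$.}\medskip

These follow from \eqref{basic}, from Lemma~\ref{apriori}, and from the convergence statement of Lemma~\ref{lin} applied to $(1-p)/\ve$. One point needs attention. Outside $I$, the function \eqref{Udef} has Lipschitz constant of order $\ve^{-2}$. But by Lemma~\ref{apriori} its second term can be nonzero there only when $x\le C\ve$, and then $\ve^{-2}\le Cx^{-2}$. This accounts for the powers in the bounds on $a_3$ and $a_4$.

\begin{lemma}\label{response}
Consider any system \eqref{diff} satisfying (H), and any solution with zero boundary values for which the norm \eqref{norm}, weighted by $e^{t/4}$, is finite. Set $\|Z\|_*=\sup_{t\le0,\,x\in\cW}e^{t/4}|Z|$. Then this weighted norm is at most $C\ve^2\|Z\|_*$, and
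\[
\sup_{x\in\cW}\big|\ve^{-2}\delta\phi(0,x)-\kappa_0\cT g\big|\le o(1)\|Z\|_*,\qquad g(t):=\frac1{\ve x_1}\int\Theta Z\,dx .
\]
\end{lemma}

\begin{proof}
The last source in \eqref{diff} has weighted $L^1$ norm at most $C\ve^2\|Z\|_*$. By Lemma~\ref{lin}, the terms with $a_3,a_4$ can be absorbed. This proves the first claim.

For the second, take any sequence $\ve\to0$ with $\|Z\|_*=1$. Passing to a subsequence, assume that the functions $g$ converge weakly$^*$ to some $g_\infty$. Divide \eqref{diff} by $\ve^2$. The terms with $a_3,a_4$ tend to zero, and $a_2Z\to0$ in $L^4$. By the choice of $\kappa$, the last source tends to $-\kappa_0g_\infty\delta_0(z)$.

By Lemma~\ref{lin}, $\ve^{-2}(v,v_x,q)$ converges locally uniformly. The limit is given by the solution of \eqref{resp} with input $\kappa_0g_\infty$. Since also $\cT g\to\cT g_\infty$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{red}]
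We can assume $\eta,\eta'\le1$.

\step1 Since $\cG$ is sublinear, there is $M_1$ such that $m\le|y_0|+1+(\|K\|_{L^1}+1)\cG(m)$ implies $m\le M_1$. This constant does not depend on the reference problem. Choose $\eta'$ so that $\eta'(\cG(M_1)+\mathrm{Lip}\,\cG)\le\eta/2$. Then fix $M$ larger than $M_1$, than $s_0+1$, and than the constant for equilibria in Lemma~\ref{apriori}.

\step2 Apply Lemma~\ref{response} and its time translates to two solutions with inputs $y^1,y^2$. The oscillation of $\Psi^1-\Psi^2=\ve^{-2}\delta\phi$ over $\cW$ is $o(1)\|Z\|_*$ in the weighted norm. Hence
\[
\|Z-(y^1-y^2)\|_*\le o(1)\|y^1-y^2\|_* .
\]
In particular, the solution of the auxiliary system is unique, and we can define $\mathcal F(y)=\Psi(0,\bar x)$.

By Lemma~\ref{apriori}, $Y^i-y^i=O(\sqrt\ve)$ on $\cW$. The behavior of $\Delta$ then gives
\[
\|g-\cG(y^1)+\cG(y^2)\|_*\le o(1)\|y^1-y^2\|_* .
\]
For the input $y\equiv-M$ the solution is $(\overline V,\bar p)$, so that $\mathcal F=y_0$ and $\cG(y)=0$. It follows that $\mathcal F(y)-y_0-\kappa_0\cT\cG(y)$ is $(\frac14,o(1))$-small on $|y|\le M$.

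\step3 By Lemma~\ref{apriori}, the truncation in $Y$ is inactive on $\cW$. If $y=\Psi(\cdot,\bar x)$ and $|y|\le M$, the same lemma shows that $Y-\Delta$ and $\Psi-\Delta$ are both at most $-s_0$ on $I\setminus\cW$. In this case the auxiliary system coincides with \eqref{sys}. Its strong solutions are then classical, and $0\le V\le B$ by \eqref{frozen}.

Consequently $X\mapsto y=\Psi(\cdot,\bar x)$ is a bijection from the equilibria onto the solutions of $y(t)=\mathcal F(y_t)$ with $|y|\le M$. By step~2 and Proposition~\ref{ker}, these solutions satisfy $|y|\le M_1$ when $\ve$ is small.

For $|y|\le M_1$ define $\cE(y)=\mathcal F(y)-y_0-(K*\cG(y))(0)$, and extend it by truncation. It is $(\frac14,\eta)$-small, and every bounded solution of \eqref{volt} also satisfies $|y|\le M_1$. Finally,
\[
u(t,\bar x)=U_0\big(\bar c+\ve^2(y(t)-y_0)\big)+G(y(t))
\]
is a strictly increasing function of $y(t)$ in the relevant range. We call its inverse $\Upsilon$.
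\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Rescaling time, we can assume $\gamma=1/4$. We also take $\eta\le1$.

\step1 Choose $\Lambda>\|K\|_{L^1}$ and $R_0$ so that $f(y)/y\le-\Lambda$ for $|y|\ge R_0$, and $(\Lambda-\|K\|_{L^1})R_0>1$. Every bounded solution of \eqref{ide} satisfies $|y|\le R_0$. Otherwise $|y|$ would be decreasing at a definite rate whenever it is close to its supremum, which is impossible for a bounded solution on $\R$.

Changing $f$ for $|y|>R_0$, we can therefore assume that $f(y)=-\Lambda y+f_1(y)$ with $f_1\in C_c^\infty(]-R,R[)$. We take
\[
R\ge R_0+\frac{2\|f_1\|_\infty+1}{\Lambda-\|K\|_{L^1}} .
\]

\step2 Let $m$ be smooth and convex, zero near $-\infty$, with $m'=1$ on $[-2R,\infty[$. For small $\nu>0$ set
\[
\cG_1=(1-\nu\Lambda)m+\nu f_1,\qquad g_1(s)=\frac1\pi\int_0^\infty\cG_1''(s-\tau)\,\tau^{-1/2}d\tau .
\]
Then $g_1\ge0$. Indeed, $f_1$ does not contribute for $s\le-R$. For $s\ge-R$, it contributes $O(\nu)(1+|s|)^{-1/2}$, while $m$ contributes at least $c(1+|s|)^{-1/2}$.

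Define $G$ by $G'=\chi g_1$, where $0\le\chi\le1$ equals $1$ on $]-\infty,2R]$ and vanishes near $+\infty$. By Abel's inversion formula, $\cG=\cG_1$ on $]-\infty,2R]$, and $0\le\cG'\le\cG_1'$ everywhere. Thus $\widetilde\cG=\cG-(1-\nu\Lambda)m(0)$ satisfies
\[
\widetilde\cG(y)=y+\nu f(y)\ \ \text{for }|y|\le2R,\qquad|\widetilde\cG(y)|\le(1-\nu\Lambda)|y|+\nu\|f_1\|_\infty\ \ \text{for all }y .
\]

\step3 Let $J(t)=\nu^{-1}e^{-t/\nu}$. Proposition~\ref{red}, with a suitable $y_0$, realizes the equation
\[
Y=(J+\nu J*K)*\widetilde\cG(Y)+\cE_0(Y_t),
\]
where $\cE_0$ is $(\frac14,\nu^2)$-small. Its bounded solutions satisfy
\[
\|Y\|_\infty\le(1+\nu\|K\|_{L^1})\big((1-\nu\Lambda)\|Y\|_\infty+\nu\|f_1\|_\infty\big)+\nu^2 ,
\]
and hence $|Y|\le R$. Put $y(t)=Y(t)-\cE_0(Y_t)$, with inverse $Y(t)=y(t)+\cE_1(y_t)$. The equation becomes $\nu\dot y+y=\widetilde\cG(Y)+\nu K*\widetilde\cG(Y)$. This is \eqref{ide} with
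\[
\cE=\nu^{-1}\cE_1+f(Y)-f(y)+K*\big(\cE_1+\nu f(Y)\big).
\]
This functional is $(\frac14,C\nu)$-small on $|y|\le R+1$. By step~1, the computation can be reversed for every bounded solution of \eqref{ide}. Taking $\nu$ small completes the proof.
\end{proof}

\section{Realization of diffeomorphisms}

We first pass from \eqref{ide} to an equation of relay type.

\begin{lemma}\label{static}
Let $\varphi$ be smooth and nondecreasing, with $\varphi'$ compactly supported. Let $K:\R\to\R$ be Lipschitz and supported in $[0,1]$. Then the conclusion of Theorem~\ref{t1} holds for the equation
\begin{equation}\label{relay}
y(t)=\varphi\big((K*y)(t)\big)+\cE(y_t).
\end{equation}
\end{lemma}

\begin{proof}
For small $\beta>0$, let $\varphi_\beta=\varphi+\beta\,\mathrm{id}$ and $f_\beta=\varphi_\beta^{-1}$. Theorem~\ref{t1} realizes
\[
\nu\dot y=-f_\beta(y)+K*y+\cE_1(y_t),
\]
with $\cE_1$ being $(\gamma,\nu)$-small. The bounded solutions satisfy $|y|\le R:=2\|\varphi\|_\infty+2$.

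For an input $|y|\le R$, put $J=K*y$. Let $w$ be the unique bounded solution of $\nu\dot w=-f_\beta(w)+J+\cE_1(y_t)$. The realized equation says that $w=y$. Writing $w=\varphi_\beta(J)+\omega$, we have
\[
\nu\dot\omega=-\big[f_\beta(\varphi_\beta(J)+\omega)-J\big]+\cE_1(y_t)-\nu\varphi_\beta'(J)\,K'*y .
\]
Since $f_\beta'\ge c>0$, this gives $|\omega|\le C_\beta\nu$. For two inputs, the difference $\delta\omega$ then satisfies $\nu(\delta\omega)^{\textstyle\cdot}=-m(t)\delta\omega+O(\nu)\|y^1_t-y^2_t\|_\gamma$, with $m\ge c$. For $\nu<c/(2\gamma)$, it follows that $\omega$ is a $(\gamma,C_\beta\nu)$-small functional of $y$. Set $\cE=\beta J+\omega$, and choose first $\beta$, then $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Let $\ell=\mathrm{Lip}(F^{-1})$ and $\Lambda=4\ell+2$. We can assume that $\eta\le1/4$ and $\eta\ell\le1/4$.

\step1 \emph{A recurrence which computes $F$.} Every polynomial is a sum of functions of linear forms. On a bounded interval, every smooth function of one variable is a multiple of $\mathfrak s-\mathrm{id}$, where $\mathfrak s$ is a diffeomorphism close to the identity and equal to it outside a compact set. Hence there is a map
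\[
F_1(a)=\sum_{l=1}^mc_l\,\mathfrak s_l(w_l\cdot a),\qquad\mathfrak s_l^{-1}=\mathrm{id}-\Phi_l,\quad\Phi_l\in C_c^\infty,\quad|\Phi_l'|\le\tfrac12,
\]
with $c_l,w_l\in\R^d$ and $\|F_1-F\|_{C^1(Q)}\le\eta/4$. Adding trivial terms, we assume that $w_1=0$, $\Phi_1=0$, and that $N=d+1+m$ is even.

For a real sequence $(\vartheta_n)_{n\in\Z}$ write
\[
a_{k,i}=\vartheta_{kN+i}-\vartheta_{kN}\ \ (1\le i\le d),\qquad\xi_{k,l}=\vartheta_{kN+d+l}-\vartheta_{kN}\ \ (1\le l\le m+1).
\]
Setting $c_{l,0}=0$, consider the equations
\begin{equation}\label{net}
\begin{aligned}
\xi_{k,l}-\Phi_l(\xi_{k,l})-w_l\cdot a_k&=0&&(1\le l\le m),\\
\vartheta_{(k+1)N+i}-\vartheta_{kN+d+1}-\sum_{l=1}^mc_{l,i}(\xi_{k,l}-\xi_{k,1})&=0&&(0\le i\le d).
\end{aligned}
\end{equation}
They say that $\xi_k=\xi(a_k):=(\mathfrak s_1(w_1\cdot a_k),\dots,\mathfrak s_m(w_m\cdot a_k),0)$ and $a_{k+1}=F_1(a_k)$. There is one equation for each $n\in\Z$, of the form
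\[
\mathcal R_n(\vartheta):=\sum_{j=1}^{N-1}\Big[\beta_{n,j}(\vartheta_n-\vartheta_{n-j})-\Phi_{n,j}(\vartheta_n-\vartheta_{n-j})\Big]=0 .
\]
The coefficients are $N$-periodic in $n$. For each $n$ we have $\sum_j\beta_{n,j}=1$, and at most one $\Phi_{n,j}$ is nonzero.

We call $\vartheta$ \emph{allowed} if $a_k\in Q$ and $|\xi_k|\le1+\max_Q|\xi|$ for all $k$. The increments of allowed sequences are uniformly bounded.

\step2 \emph{The kernel.} Choose $0=\tau_0<\dots<\tau_{N-1}<1$ and put $\tau_{n+N}=\tau_n+1$. For almost every choice, the lags $l_{n,j}=\tau_n-\tau_{n-j}$, with $0\le n<N$ and $1\le j<N$, are distinct, and $\sum_{n=0}^{N-1}(-1)^ne^{2\pi ik\tau_n}\ne0$ for every integer $k\ne0$. Fix such a choice.

The trigonometric polynomial $P(t)=\pm\prod_{n=0}^{N-1}\sin\pi(t-\tau_n)$ has period one. With the right sign, $g_n:=(-1)^nP'(\tau_n)>0$. Dividing Fourier coefficients, we find a trigonometric polynomial $S_1$ with $S_1(0)=0$, and a constant $c$, such that
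\begin{equation}\label{base}
\sum_{n=0}^{N-1}(-1)^nS_1(t-\tau_n)-c=P(t).
\end{equation}

Let $\varpi\in C_c^\infty$ satisfy $\varpi(s)=s$ near $0$. On the circle $\R/\Z$, add to $S_1$ multiples of $\delta_1\varpi((t-l)/\delta_1)$, for $l=0$ and $l=l_{n,j}$. Choose them so that the resulting function $S_2$ satisfies
\[
S_2'(0)=0,\qquad(-1)^jS_2'(l_{n,j})=g_n\beta_{n,j}.
\]
Replace $S_1$ with $S_2$ in \eqref{base}. Since $\sum_j\beta_{n,j}=1$, the bumps centered at $\tau_n$ cancel exactly. The other bumps have size $O(\delta_1)$ and stay away from the zeros of $P$. For small $\delta_1$, the left hand side thus keeps the sign of $P$, and equals $P$ near its zeros.

For small $\varsigma>0$ define
\[
S(t)=1_{[0,1]}(t)S_2(t)-\varsigma\sum_{n=0}^{N-1}\sum_{j=1}^{N-1}(-1)^jg_n\,\Phi_{n,j}\Big(\frac{t-l_{n,j}}{\varsigma}\Big),\qquad K=\tfrac12S' .
\]
Then $K$ is Lipschitz on $\R$, is supported in $[0,1]$, and has integral zero.

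Given an allowed $\vartheta$, put $t_n=\tau_n+\varsigma\vartheta_n$. Let $y^\vartheta=(-1)^n$ on $]t_n,t_{n+1}[$, and
\[
J^\vartheta(t):=(K*y^\vartheta)(t)-c=\sum_{n\in\Z}(-1)^nS(t-t_n)-c .
\]
There are $\delta_2,c_2>0$ such that, for all small $\varsigma$,
\begin{equation}\label{trans}
\begin{aligned}
(-1)^n\dot J^\vartheta&\ge g_n/3&&\text{if }|t-t_n|\le\delta_2,\\
y^\vartheta J^\vartheta&\ge c_2&&\text{if }|t-t_n|\ge\delta_2\text{ for all }n .
\end{aligned}
\end{equation}
Indeed, on each interval of unit length $J^\vartheta$ is within $O(\varsigma)$ of a translate of the modified left hand side of \eqref{base}. Near $t_n$, the terms with $\Phi_{n,j}$ change the slope by at most $g_n/2$. Moreover, Taylor's formula gives
\begin{equation}\label{gate}
\frac{(-1)^nJ^\vartheta(t_n)}{\varsigma g_n}=\mathcal R_n(\vartheta)+O(\varsigma).
\end{equation}
The error is a function of $\vartheta_n-\vartheta_{n-j}$, $1\le j\le N$, with Lipschitz constant $O(\varsigma)$.

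\step3 \emph{Smooth switchings.} Let $\varphi_1$ be smooth and nondecreasing, with $\varphi_1(s)=\mathrm{sign}\,s$ for $|s|\ge1$. Apply Lemma~\ref{static} with $\varphi(s)=\varphi_1((s-c)/\delta)$ and with a $(\gamma,\eta_1)$-small error. We choose $\gamma$ so that $e^{\gamma\min_nl_{n,1}/2}\ge\Lambda$. The parameters $\varsigma$, $\delta$, $\eta_1$ will be small, and chosen in this order.

Since $\int K=0$, the constant solutions of \eqref{relay} are the fixed points of a contraction. The game thus has exactly one stationary equilibrium.

In terms of $\tilde y(t)=y(t)-\cE(y_t)$, equation \eqref{relay} reads
\begin{equation}\label{rel2}
\tilde y=\varphi_1(J/\delta),\qquad J=K*\tilde y-c+K*\cE'(\tilde y_{\,\cdot}),
\end{equation}
where $\cE'$ is $(\gamma,2\eta_1)$-small. Let $C_0=4/\min g_n$. For an allowed $\vartheta$, we look for $\tilde y$ in the form
\[
\tilde y(t_n+\delta s)=\varphi_1(Z_n(s))\ \ \text{for }|s|\le C_0,\qquad\tilde y=y^\vartheta\ \ \text{elsewhere}.
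\]
Here $Z_n$ is Lipschitz, $Z_n(0)=0$, and $g_n/4\le(-1)^nZ_n'\le C_1$, where $C_1-1$ bounds all the $|\dot J^\vartheta|$. Such a function $\tilde y$ is Lipschitz with constant $C/\delta$. We define $J$ by the second formula in \eqref{rel2}, and impose
\begin{equation}\label{edge}
Z_n(s)=\frac{J(t_n+\delta s)-J(t_n)}{\delta}.
\end{equation}
We have
\begin{equation}\label{JJ}
J(t)-J^\vartheta(t)=\delta\sum_{n}\int_{-C_0}^{C_0}K(t-t_n-\delta s)\big[\varphi_1(Z_n(s))-(-1)^n\mathrm{sign}\,s\big]ds+K*\cE' .
\end{equation}
This function and its derivative are $O(\delta+\eta_1)$. By \eqref{trans}, the right hand side of \eqref{edge} belongs to the prescribed class of profiles.

The values $J(t_n+\delta s)$, $|s|\le C_0$, depend only on the increments $\vartheta_{n-j}-\vartheta_{n-j-1}$ and the profiles $Z_{n-j}$, with $j\ge0$. Measure changes of these data in the supremum norm with weights $\Lambda^{-j}$. Since $K$ is Lipschitz, we get the following Lipschitz constants, with factors depending on $\varsigma$.
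\begin{itemize}
\item The contribution of $J^\vartheta$ to \eqref{edge} has constant $O(1)$ in the increments, and does not depend on the profiles.
\item The sum in \eqref{JJ}, evaluated at $t_n+\delta s$, has constant $O(\delta)$ in all the data. Its contribution to \eqref{edge} has constant $O(1)$ in the increments and $O(\delta)$ in the profiles.
\item By the choice of $\gamma$, the history of $\tilde y$ seen from $t_n+\delta s$ has constant $O(1/\delta)$ in the norm $\|\cdot\|_\gamma$. Hence $K*\cE'$ and its time derivative have constant $O(\eta_1/\delta)$.
\end{itemize}
By contraction, \eqref{edge} determines the profiles as functions of the past increments, with Lipschitz constant $O(1)$. Together with \eqref{gate}, this gives
\begin{equation}\label{gate2}
\frac{(-1)^nJ(t_n)}{\varsigma g_n}=\mathcal R_n(\vartheta)+r_n(\vartheta).
\end{equation}
The remainder depends on the increments up to index $n$. Its size and its weighted Lipschitz constant are at most $C\varsigma+C_\varsigma(\delta+\eta_1/\delta)$, and so are as small as we wish.

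Suppose that $J(t_n)=0$ for all $n$. Then \eqref{edge} gives \eqref{rel2} for $|t-t_n|\le C_0\delta$. Elsewhere, \eqref{trans} gives $y^\vartheta J\ge\delta$. Thus $\tilde y$ solves \eqref{rel2} on $\R$ and defines an equilibrium.

\step4 \emph{Elimination of the memory.} It remains to solve the perturbed system \eqref{net}, namely $\mathcal R_n+r_n=0$. Given $(a_k)\subset Q$, the first $m$ equations and the equation with $i=0$ have the form $\xi_k=\xi(a_k)+\cdots$, with a remainder that is small in size and in weighted Lipschitz norm. By contraction they determine $\xi_k$, within the allowed range, as a function of $a_k,a_{k-1},\dots$

The other $d$ equations become $a_{k+1}=F_1(a_k)+\cdots$, with a small remainder depending on $a_{k+1},a_k,\dots$ Include $F_1-F$ in this remainder, extend it by projecting each argument onto $Q$, and solve for $a_{k+1}$. We obtain
\begin{equation}\label{mem}
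a_{k+1}=F(a_k)+\mathcal S(a_k,a_{k-1},\dots).
\end{equation}
Here $|\mathcal S|\le\eta$, and $\mathcal S$ has Lipschitz constant $\eta$ for the norm $\sup_{j\ge0}\Lambda^{-j}|a_{k-j}|$.

For a given $a_0\in\R^d$, the equations
\[
a_{-j}=F^{-1}\big(a_{-j+1}-\mathcal S(a_{-j},a_{-j-1},\dots)\big),\qquad j\ge1,
\]
define a contraction for this norm, with constant $\ell(\Lambda^{-1}+\eta)\le1/2$. The fixed point depends on $a_0$ with Lipschitz constant at most $2\ell/\Lambda\le1$. Define
\[
\widetilde F(a_0)=F(a_0)+\mathcal S\big(a_0,a_{-1}(a_0),a_{-2}(a_0),\dots\big).
\]
This map satisfies the required bounds, and it is a homeomorphism because $\eta\ell<1$. By uniqueness, $(a_{-j}(a_0))_{j\ge0}$ is the backward orbit of $a_0$ under $\widetilde F$. Hence every orbit of $\widetilde F$ in $Q$ solves \eqref{mem}, and yields an equilibrium once we set $\vartheta_0=0$.

\step5 Multiply all times, and $\varsigma$, by $4\gamma$. Then (ii) holds by construction. Property (i) holds with $u^\pm=\Upsilon^{-1}(\pm\frac12)$, provided that $\delta$ and $\eta_1$ are small. All the fixed points above are unique, so a shift of $k$ produces a time translation. Conversely, the equilibrium determines the dates $t_n$, which are the zeros of $J$. Since the lags $l_{n,1}$ are distinct, it also determines $n$ modulo $N$. This proves (iii).
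\end{proof}

\section{Dependence on the time horizon}

To prove Theorem~\ref{t3}, we use the game of Proposition~\ref{red} with $y_0=0$, with $G(+\infty)=\frac12$ and $\cG'(0)>0$, and with $K=K_0/\cG'(0)$, where
\[
K_0(t)=12e^{-2t}-6e^{-t},\qquad1-\widehat K_0(\omega)=\frac{(\omega-1)(\omega-2)}{(\omega+1)(\omega+2)} .
\]
The hat denotes the Laplace transform. Since $\int K=0$, equation \eqref{volt} has exactly one constant solution, which is $O(\eta)$. Let $X^s=(V^s,p^s)$ be the corresponding equilibrium. By the argument used for $q_0$, we have $(p^s)'<0<(V^s)'$.

The linearization of \eqref{sys} along a solution, for a variation $\mathbf w=(v,q)$ of $(V,-p)$, is
\begin{equation}\label{linz}
\cP_{b_1}v+v=a_1q,\qquad\cP_{b_2}q+(1+\lambda)q=a_3v_x+a_4q ,
\end{equation}
with zero boundary values. Here $b_1=b_2=H_\xi$, $a_1=-H_p$, $a_3=-H_{\xi\xi}p_x$ and $a_4=H_{\xi p}p_x$.

The second derivatives of $H$ jump at $\phi=c_0$. However, \emph{if $p_x\le0$, the set $\{\phi=c_0\}$ has measure zero}. Indeed, $\phi\in W^{2,1}_{q,loc}$, so $\phi_t=\phi_x=\phi_{xx}=0$ a.e.\ on this set. Differentiate the first equation in \eqref{sys}, put $V_x=\phi p$, and use the second equation. At almost every point of the set we obtain
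\[
2h^2p+\Big(2h^2-\frac{1+\lambda}{p}\Big)xp_x=0,
\]
which is impossible.

We write $|\mathbf w|_\beta=\sup_x(x^{-\beta}|v|+x^{-2-\beta}|q|)$.

\begin{lemma}\label{spec}
If $\eta$, and then $\ve$, are small enough, the linearization at $X^s$ has the following properties.
\begin{itemize}
\item[(a)] It has no nonzero solution on $\R$ with $|\mathbf w(t)|_\alpha$ bounded.
\item[(b)] It has a solution $e^{\omega t}\mathbf w^*$ with $\omega>0$ and $0<|\mathbf w^*|_\alpha<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Separate the terms containing $G$ and $G'$ on $I$. The linearization then takes the form \eqref{diff}, with $Z=\ve^{-2}\delta\phi$ and $\Theta=1_IG'(\Psi-\Delta)$. Property (H) holds as before, and $(\ve x_1)^{-1}\int\Theta\,dx=\cG'(0)+O(\eta)$.

\step1 For a bounded solution put $y=Z(\cdot,\bar x)$. Lemma~\ref{response} and Proposition~\ref{ker} give, on $\R\times\cW$,
\[
\|Z-y\|_\infty\le o(1)\|Z\|_\infty,\qquad\|y-K_0*y\|_\infty\le C\eta\|y\|_\infty ,
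\]
with $C$ depending only on $G$. The symbol $1-\widehat K_0$ does not vanish on the imaginary axis. Hence $y\mapsto y-K_0*y$ is invertible on $L^\infty(\R)$. Thus $y=0$, $Z=0$ and $\mathbf w=0$.

\step2 For $\omega\in[\frac12,\frac32]$ and $\widehat Z\in C(\cW)$, solve \eqref{diff} with the prescribed input $Z=e^{\omega t}\widehat Z$. This is done by Lemma~\ref{lin} and a Neumann series, since $a_3,a_4$ are small. On $\cW$ we get $\ve^{-2}\delta\phi=e^{\omega t}\mathsf M_\omega\widehat Z$, where the real linear operator $\mathsf M_\omega$ depends continuously on $\omega$.

By Lemma~\ref{response}, $\mathsf M_\omega$ is within $C\eta$ of $\widehat K_0(\omega)\Pi$. Here $\Pi$ is the projection of norm one which replaces a function by its average with weight $\Theta$. So $\mathsf M_\omega$ has a simple real eigenvalue $\widehat K_0(\omega)+O(\eta)$, continuous in $\omega$. Since $\widehat K_0(\frac12)=\frac45$ and $\widehat K_0(\frac32)=\frac{36}{35}$, this eigenvalue equals $1$ for some $\omega$.
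\end{proof}

We shall use the following backward uniqueness theorem \cite{LM,BT}. Let $\mathsf A\ge1$ be self-adjoint on a Hilbert space $\mathcal H$. Let $\xi\in H^1(0,T;\mathcal H)\cap L^2(0,T;D(\mathsf A))$ satisfy $\|\dot\xi+\mathsf A\xi\|\le C\|\mathsf A^{1/2}\xi\|$ a.e. If $\xi(T)=0$, then $\xi\equiv0$.

\begin{proof}[Proof of Theorem~\ref{t3}]
Fix a game as in Lemma~\ref{spec}. Constants may now depend on $\ve$.

\step1 Solutions of the Cauchy problem exist, by the fixed point argument based on \eqref{frozen}. The usual barriers give continuity at $t=0$, and barriers of the form $\delta+C_\delta x^\alpha$ give continuity at $x=0$. For the same reason, solutions with uniformly convergent data are precompact in $C_{loc}([0,\infty[\,\times[0,x^*])$. If $X(T)$ has a limit, interior estimates show that this is a stationary equilibrium, hence $X^s$. The price remains nonincreasing, by the maximum principle applied to $p(t,x')-p(t,x)$ on $\{x\le x'\}$.

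Let $\mathcal C(n,\varrho)\subset\cD$ be the closed set of data admitting a solution with $\|X(t)-X^s\|_{C^0}\le\varrho$ for all $t\ge n$. It suffices to find $\varrho>0$ such that all these sets have empty interior.

Let $\cD_0$ consist of the data which are $C^2$ on $]0,x^*]$, coincide with $X^s$ near both endpoints, and satisfy $0<V<B$, $p'<0$ on $]0,x^*[$. This set is dense in $\cD$, and it is stable under small perturbations in any $C_c^\infty$ direction.

\step2 Solutions with data in $\cD_0$ satisfy \eqref{basic} for all $t\ge0$. For large $t$ the constants do not depend on the data, by comparison with $(C+C'e^{-t/2})x^\beta$. Both the linearization along such a solution and the equation for the difference of two solutions have the form \eqref{linz}, with admissible drifts and
\begin{equation}\label{coef}
|a_1|\le Cx^{-2},\qquad|a_3|\le Cx^6,\qquad|a_4|\le Cx^4 .
\end{equation}
The scaling in Lemma~\ref{lin} gives $|v_x|\le C(1+t^{-1/2})x^{\beta-2}\sup_{s\le t}|\mathbf w(s)|_\beta$. The maximum principle and Gronwall's lemma then yield
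\begin{equation}\label{gron}
|\mathbf w(t)|_\beta\le Ce^{Ct}|\mathbf w(0)|_\beta
\end{equation}
for $\beta=\alpha$. In particular, solutions with data in $\cD_0$ are unique.

By \eqref{coef}, a bound with exponent $\beta$ makes the source for $q$ of order $x^{\beta+4}$, and then the source for $v$ of order $x^{\beta+2}$. Hence \eqref{gron} holds for every $\beta\ge\alpha$ when $\mathbf w(0)$ vanishes near $x=0$.

This has two consequences, for a solution $X$ with $X(0)\in\cD_0$ and on bounded time intervals. First, its drift $H_\xi$ differs from that of $X^s$ by $O(x)$. Second, the difference quotients in any direction $\mathbf w_0\in C_c^\infty$ converge in $|\cdot|_\alpha$ to the solution $\mathcal U(t,0)\mathbf w_0$ of the linearization along $X$. Here we use that $\{\phi=c_0\}$ is a null set.

\step3 We claim that the linearized evolution has dense range. Let $\hat b^s$ be the drift of $X^s$ in the variable $z$; it is bounded above. Set
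\[
m=x^{-n_0}\exp\int_0^z\hat b^s,\qquad\mathcal H=L^2(m\,dz)\times L^2(x^{-4}m\,dz),
\]
with $n_0$ so large that $m\ge cx^{-20}$. Let $\mathsf A$ be the self-adjoint operator defined by the closure, from $C_c^\infty$, of the form
\[
\int\big[v_z^2+v^2+x^{-4}(q_z^2+q^2)\big]m\,dz .
\]
By \eqref{coef} and step~2, on bounded time intervals the linearization reads
\[
\dot{\mathbf w}+\mathsf A\mathbf w=\mathsf B(t)\mathbf w,\qquad\|\mathsf B(t)\mathbf w\|\le C\|\mathsf A^{1/2}\mathbf w\| .
\]
It therefore generates an evolution in $\mathcal H$. On the cylinders used in Lemma~\ref{lin} the rescaled system has bounded coefficients, and the local $L^2$--$L^\infty$ estimate loses only a factor $x^{-3/2}$. Hence this evolution agrees with $\mathcal U$ on $C_c^\infty$ data, and $\mathcal U(n+1,n)$ is bounded from $\mathcal H$ to the norm $|\cdot|_\alpha$.

Suppose that $\zeta(n)$ is orthogonal to the range of $\mathcal U(n,0)$. Solve the adjoint equation $-\dot\zeta+\mathsf A\zeta=\mathsf B^*\zeta$ on $[0,n]$. Then $\zeta(0)=0$. The function $\xi(t)=\mathsf A^{-1/2}\zeta(n-t)$ satisfies the hypotheses of the backward uniqueness theorem, so $\zeta(n)=0$. This proves the claim.

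Combining these facts, for any $\mathbf w\in C_c^\infty$ we can approximate $\mathcal U(n+1,n)\mathbf w$, in the norm $|\cdot|_\alpha$, by a difference quotient at time $n+1$ between $X$ and a solution whose data are arbitrarily close to $X(0)$.

\step4 Suppose that $\mathcal C(n_k,\varrho_k)$ has nonempty interior for some sequence $\varrho_k\to0$. Choose $X_k(0)\in\cD_0$ in this interior. Increasing $n_k$, we can assume that for $t\ge n_k$ the constants in \eqref{basic} and \eqref{coef} do not depend on $k$. We can also assume that, along any time translates in this range, the coefficients converge a.e.\ to those of the linearization at $X^s$. The same holds for the differences between $X_k$ and the nearby solutions used below.

Choose $\mathbf w_k\in C_c^\infty$, bounded in $|\cdot|_\alpha$ and converging locally uniformly to $\mathbf w^*$. By step~3 there is a multiple $\mathbf d_k$ of the difference of two solutions, both with data in $\mathcal C(n_k,\varrho_k)\cap\cD_0$, such that
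\[
|\mathbf d_k(n_k+1)-\mathcal U_k(n_k+1,n_k)\mathbf w_k|_\alpha\le1/k .
\]
By compactness and \eqref{gron}, $\mathbf d_k(n_k+t)\to e^{\omega t}\mathbf w^*$ locally uniformly for $t\ge1$. Hence
\[
M_k:=\sup_{t\ge n_k+1}|\mathbf d_k(t)|_\alpha\ \longrightarrow\ \infty ,
\]
while each $M_k$ is finite by \eqref{basic}. Choose $t_k\ge n_k+1$ with $|\mathbf d_k(t_k)|_\alpha\ge M_k/2$. By \eqref{gron}, $t_k-n_k\to\infty$.

A subsequence of $(v_k,q_k)=\mathbf d_k(t_k+\cdot)/M_k$ converges locally, with its $x$-derivatives, to a bounded solution on $\R$ of the linearization at $X^s$. By Lemma~\ref{spec}(a) the limit is zero.

The source in the equation for $q_k$ is $O(x^{4+\alpha})$ and tends to zero locally. Divided by $x^{2+\alpha}$, it thus tends to zero uniformly on bounded time intervals. Comparison on $[-T,0]$, with $T$ arbitrarily large, shows that $x^{-2-\alpha}q_k\to0$ uniformly on bounded intervals of $t\le0$. The same argument then gives $x^{-\alpha}v_k\to0$. This contradicts the choice of $t_k$.
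\end{proof}

\section{Concluding remarks}

The theorems show that the assumptions of \cite{BMNP}, even together with uniqueness of the stationary equilibrium, put no bound on the complexity of the equilibrium dynamics. They also show that these assumptions do not justify selecting an equilibrium as a limit of finite horizon games. Any result in that direction needs further hypotheses on the cost or on the parameters.

The construction has limits. Our parameters are extreme, and $L''$ is of order $\ve^2$ on an interval. The salvage rate is $1-O(\ve)$, and bond prices fluctuate by $O(\ve^2)$. The sizable fluctuations of the repayment rate which we construct take place in a band of debt levels of width $O(\ve)$. We make no claim about calibrated parameters, or about standard costs such as $L(u)=-\ln(1-u)$.

Finally, Theorem~\ref{t2} describes an invariant family of equilibria, and the game may have others. Theorem~\ref{t3} concerns generic terminal data, and does not decide what happens for any particular terminal condition.

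\end{document}
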